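# Slowest Convergence Rates for Identifiable Matrix Time Series CP-factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loadings of a matrix CP-factor model may be identifiable even when the rank condition of Chang et al. (2024) fails. We determine how much accuracy can then be lost. In a Gaussian model of fixed dimensions whose factors may be cross-correlated, the local minimax rate at identifiable loadings is $n^{-1/(2m)}$, where $m$ is the order of contact between the loading space and the rank-one matrices. Our main result concerns the supremum of $m$ over identifiable models in which one loading matrix has rank deficiency at most $k$ and the other has rank at most $s$. This supremum equals 1 exactly when $k\le1$ or $s\le2$. For each fixed $s\ge3$, it is of order $k^{s-1}$. For all $k\ge2$ and $s\ge3$, its logarithm is of order $R\log(1+k/R^2)$ with $R=\min(s,\sqrt k)$, so it levels off at $\exp\{\Theta(\sqrt k)\}$. The upper bounds do not depend on the number of factors or on the dimensions.

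## 1 Introduction

CP-factor models describe a matrix time series by a few scalar series, each attached to a rank-one loading. Unlike Tucker loadings, these loadings can often be identified individually. The model for a $p\times q$ series is
$$\mathbf Y_t=\mathbf A\,{\rm diag}(\mathbf x_t)\,\mathbf B^\top+\boldsymbol\varepsilon_t,\qquad t\ge1, \tag{1}$$
where $\mathbf x_t\in\mathbb R^d$ is latent, $\boldsymbol\varepsilon_t$ is white noise, and $\mathbf A=(\mathbf a_1,\dots,\mathbf a_d)$ and $\mathbf B=(\mathbf b_1,\dots,\mathbf b_d)$ have unit columns. Write $d_1={\rm rank}(\mathbf A)$ and $d_2={\rm rank}(\mathbf B)$.

Chang et al. (2023), Han et al. (2024) and Chang et al. (2026) assume $d_1=d_2=d$. Chang et al. (2024) allow rank-deficient loadings. Building on De Lathauwer (2006), they require a matrix $\boldsymbol\Omega$ of mixed $2\times2$ minors to have rank $d(d-1)/2$. Under a uniform version of this requirement, they estimate the individual loadings at the same rate as the space that the loadings span. They also show that some models violating the requirement cannot be estimated consistently.

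Ye and Yau (2026) show that the identifiable set is strictly larger, and prove that a quasi-likelihood estimator is consistent on it. They characterize its boundary by the degeneracy of certain Jacobians, and give an identifiable example with $(d,d_1,d_2)=(5,3,3)$.

In this paper, we ask how much of the rate in Chang et al. (2024) survives under identifiability alone. The loss is governed by a contact order $m\ge1$: an error $\delta$ in the loading space can cause an error $\delta^{1/m}$ in the loadings. Passing from such an order to a minimax rate is standard; see Yang and Wu (2026) for a general treatment. The difficulty is to find how large $m$ can be. The bounds supplied by the existing theory are exponential in $d$ or in the matrix size (Gwoździewicz, 1999; Kollár, 1999; Chen et al., 2025).

Let $m^*(k,s)$ be the supremum of $m$ over identifiable models with $d-d_1\le k$ and $d_2\le s$, with $d$, $p$ and $q$ arbitrary. Theorem 1 gives the following answer.

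| Range | Worst contact order |
|---|---|
| $k\le1$ or $s\le2$ | $m^*=1$ |
| $k=2$, $s\ge3$ | $m^*=2$ |
| $s\ge3$ fixed, $k\to\infty$ | $m^*\asymp k^{s-1}$ |
| $3\le s\le\sqrt k$ | $\log m^*\asymp s\log(1+k/s^2)$ |
| $k\ge2$, $s\ge\max(3,\sqrt k)$ | $\log m^*\asymp\sqrt k$ |

The constants in the last two rows are absolute. For the lower bounds, we complete suitable matrix spaces to identifiable CP-factor models without adding columns. For the upper bounds, we show that an arc of high contact nearly satisfies many bilinear equations, most of which involve few columns. A weighted Bézout count then exploits this structure.

Section 2 defines the contact order. Sections 3 and 4 give the constructions and the upper bound. Section 5 describes an estimator, and Section 6 states the main theorems. The proofs are collected in the supplementary material that follows the references.

*Notation.* Write $[d]=\{1,\dots,d\}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and distances refer to this norm. We use $\odot$ for the Khatri–Rao product, $\wedge$ for the exterior product, $\sigma_d$ for the $d$-th largest singular value, and $\mathbf e_i$ for coordinate vectors. The order of vanishing of an analytic function at zero is denoted by ${\rm ord}$. In local statements, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed model and on the arc considered. Arcs are parametrized by $\tau\downarrow0$.

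## 2 Preliminary

Put $\mathbf C_\ell=\mathbf a_\ell\mathbf b_\ell^\top$ and $\mathcal L={\rm span}(\mathbf C_1,\dots,\mathbf C_d)$. When the factors are unrestricted, uniqueness of the loadings up to signs and order amounts to the following condition (Jiang and Sidiropoulos, 2004; Ye and Yau, 2026).

**Condition 1.** The matrices $\mathbf C_1,\dots,\mathbf C_d$ are linearly independent, and every real rank-one matrix in $\mathcal L$ is a multiple of one of them.

We call such a pair $(\mathbf A,\mathbf B)$ *identifiable*. Let $m_\ell$ be the infimum of the numbers $\gamma\ge1$ for which
$${\rm dist}(\mathbf Z,\mathbb R\mathbf C_\ell)^\gamma\lesssim{\rm dist}(\mathbf Z,\mathcal L)\quad\text{for all rank-one }\mathbf Z\text{ near }\mathbf C_\ell. \tag{2}$$
The *contact order* is $m=\max_\ell m_\ell$.

The rank condition on $\boldsymbol\Omega$ implies $m=1$. Indeed, suppose that a rank-one $\mathbf Z$ is within $\epsilon$ of $\sum_i\theta_i\mathbf C_i$. The $2\times2$ minors of this sum are $O(\epsilon)$. By Proposition 4(ii) of Chang et al. (2024), they determine the products $\theta_i\theta_j$, $i<j$, linearly. Near $\mathbf C_\ell$, this gives $\theta_i=O(\epsilon)$ for $i\ne\ell$.

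Condition 1 and the numbers $m_\ell$ are unchanged by rescaling the loadings and by invertible row and column operations. They are also unchanged by appending zero rows or columns, since deleting those rows and columns moves $\mathbf Z$ by at most ${\rm dist}(\mathbf Z,\mathcal L)$.

To study $m_1$, we may therefore work in $\mathbb R^{d_1\times d_2}$ and, after relabelling the other loadings, assume
$$\mathbf a_i=\mathbf e_i\ \ (i\in[d_1]),\qquad \mathbf a_{d_1+j}=(\alpha_{1j},\dots,\alpha_{d_1j})^\top\ \ (j\in[k]),\qquad k=d-d_1.$$
Let $\mathbf M(\boldsymbol\theta,\mathbf y)\in\mathcal L$ have coefficient vector $(\boldsymbol\theta,\mathbf y)\in\mathbb R^{d_1}\times\mathbb R^k$. Its $i$-th row is $\theta_i\mathbf b_i+\mathbf w_i(\mathbf y)$, where $\mathbf w_i(\mathbf y)=\sum_j\alpha_{ij}y_j\mathbf b_{d_1+j}$. Define
$$\mathbf v(\mathbf y)=\mathbf b_1+\mathbf w_1(\mathbf y),\qquad f(\mathbf y)=\big(\mathbf b_i\wedge\mathbf v(\mathbf y)\wedge\mathbf w_i(\mathbf y)\big)_{2\le i\le d_1}. \tag{3}$$

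**Proposition 1.** *Under Condition 1, inequality (2) holds with $\gamma=m_\ell$. If $k=0$, then $m_1=1$. If $k\ge1$, the following two assertions hold.*

*(i) The origin is an isolated real zero of $f$, and $m_1$ is the least $\gamma$ such that $|\mathbf y|^\gamma\lesssim|f(\mathbf y)|$ near it.*

*(ii) There are positive integers $e,N$ with $N/e=m_1$ and analytic arcs $\mathbf y(\tau)$, $\mathbf u(\tau)$, $\boldsymbol\theta(\tau)$ such that $u_1=\theta_1=1$ and*
$$|\mathbf y|\asymp\tau^e,\quad |f(\mathbf y)|\asymp\tau^N,\quad |\mathbf u-\mathbf e_1|+|\boldsymbol\theta-\mathbf e_1|=O(\tau^e),\quad \mathbf u\,\mathbf v(\mathbf y)^\top=\mathbf M(\boldsymbol\theta,\mathbf y)+O(\tau^N).$$

**Example 1.** Consider the space of matrices
$$\begin{pmatrix}\theta_1&\theta_4&\theta_5\\ \theta_2&0&\theta_2+\theta_5\\ 0&\theta_3+\theta_4&\theta_3+\theta_5\end{pmatrix}.$$
Each $\theta_\ell$ multiplies a rank-one matrix, and $(d,d_1,d_2)=(5,3,3)$. In a rank-one element, row 2 or column 2 vanishes, and so does row 3 or column 1. In each of the four cases, only one $\theta_\ell$ can be nonzero, so Condition 1 holds. The matrix $(1,-\tau,0)^\top(1,\tau,\tau)$ is within $O(\tau^2)$ of the element with coefficients $(1,-\tau,-\tau,\tau,\tau)$. Hence $m\ge2$. Identifiable examples of this size were given earlier by Stegeman and ten Berge (2006) and Ye and Yau (2026).

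## 3 Identifiable models with high contact order

### 3.1 A completion step

A matrix space of high contact need not be spanned by rank-one matrices. Adding a rank-one spanning set will generally create further rank-one elements, which violates Condition 1. Proposition 2 avoids this by adding rows only. It uses the Gale transform of a point configuration; see Eisenbud and Popescu (2000).

Define the *cost* of a family of matrices $\{\mathbf M_j\}$ as $\sum_j\max\{3,{\rm rank}(\mathbf M_j)\}$.

**Proposition 2.** *Let $\mathcal L_0$ be a nonzero space of real matrices with $s\ge3$ columns. Suppose that its rank-one elements lie on finitely many linearly independent lines, and that it has a basis of cost at most $k$. Then there is an identifiable pair with $d-d_1\le k$ and $d_2\le s$ whose space $\mathcal L$ contains $\mathcal L_0$, padded with zero rows.*

### 3.2 Two constructions

Both constructions encode the classical chain $x_{i+1}=x_i^\nu$ (see Kollár, 1999). The task is to do so at low cost while excluding unwanted rank-one matrices globally. The first construction gives the exact power of $k$ for fixed $s$.

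**Proposition 3.** *Let $s\ge3$ and $\nu\ge1$ be integers. If $k\ge3\nu s^3$, then $m^*(k,s)\ge(2\nu)^{s-1}$.*

The factor $s^3$ is too large when $s$ grows with $k$. The second construction encodes all links of the chain in one divisibility relation between complex polynomials, with one link at each root.

**Proposition 4.** *Let $s\ge4$ be even and let $\nu\ge2$ be an integer. If $k\ge5\nu s^2$, then $m^*(k,s)\ge\nu^{s/2-1}$.*

## 4 An upper bound for the contact order

Proposition 1 reduces the problem to quadratic equations in $k$ variables. General systems of this kind can have exponent $2^k$. The next result shows that the systems arising from CP-factor models have much smaller exponents.

**Proposition 5.** *Let Condition 1 hold, and let $d-d_1\le k$ for an integer $k\ge1$. Then $m\le8\exp(34\sqrt k)$. If $r=d_2-1$ satisfies $1\le r\le2\sqrt k$, then also*
$$m\le8\Big(\frac{2400\,k}{r^2}\Big)^{r}.$$

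Only real identifiability is assumed. The complex rank-one matrices in the complexification of $\mathcal L$ may form infinitely many lines.

## 5 Estimation

We measure the distance between two pairs, each with $d$ unit columns, by
$$\mathscr D\{(\mathbf A,\mathbf B),(\mathbf A',\mathbf B')\}=\min_{\pi}\max_{\ell\in[d]}\min_{\pm}|\mathbf C_\ell\pm\mathbf C'_{\pi(\ell)}|,$$
where $\pi$ ranges over permutations. Up to absolute constants, this is the largest error in the columns of $\mathbf A$ and $\mathbf B$ after matching signs and order.

Fix $0<\sigma_0<\sigma_d(\mathbf B\odot\mathbf A)$. Given a $d$-dimensional estimate $\hat{\mathcal L}$ of $\mathcal L$, let
$$(\hat{\mathbf A},\hat{\mathbf B})\in\arg\min\Big\{\max_{\ell\in[d]}{\rm dist}(\mathbf a'_\ell\mathbf b_\ell'^\top,\hat{\mathcal L}):\ \sigma_d(\mathbf B'\odot\mathbf A')\ge\sigma_0\Big\}, \tag{4}$$
where the minimum is over pairs with unit columns.

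Write $\mathbf A=\mathbf P\mathbf U$ and $\mathbf B=\mathbf Q\mathbf V$, where $\mathbf P$ and $\mathbf Q$ have $d_1$ and $d_2$ orthonormal columns. Let $\delta$ be the spectral norm of the difference between the orthogonal projections onto $\hat{\mathcal L}$ and $\mathcal L$.

**Proposition 6.** *Under Condition 1, $\mathscr D\{(\hat{\mathbf A},\hat{\mathbf B}),(\mathbf A,\mathbf B)\}\le K_0\delta^{1/m}$, where $K_0$ depends only on $(\mathbf U,\mathbf V,\sigma_0)$.*

The estimator does not use $m$. We make no claim that (4) can be computed efficiently.

## 6 Asymptotic properties

Theorem 1 is our main result. By transposition, it also holds with the roles of $\mathbf A$ and $\mathbf B$ exchanged.

**Theorem 1.** *The following three assertions hold.*

*(i) If $k\le1$ or $s\le2$, then $m^*(k,s)=1$. If $s\ge3$, then $m^*(2,s)=2$.*

*(ii) If $3\le s\le\sqrt k$, then*
$$\Big(\frac{k}{3s^3}\Big)^{s-1}\le m^*(k,s)\le8\Big\{\frac{2400\,k}{(s-1)^2}\Big\}^{s-1}.$$

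*(iii) There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $s\ge3$,*
$$cR\log\Big(1+\frac k{R^2}\Big)\le\log m^*(k,s)\le CR\log\Big(1+\frac k{R^2}\Big),\qquad R=\min(s,\sqrt k).$$

We now translate contact orders into convergence rates. Let $\Pi_n$ denote the rate $\Pi_{1,n}+\Pi_{2,n}$ of Chang et al. (2024). Assume their Conditions 1–5 and the tuning and growth requirements of their Theorem 1. That theorem and their Proposition 9 state that the ranks are estimated consistently, and that their estimates $\hat{\mathbf P},\hat{\mathbf Q},\hat{\mathbf W}$ have errors $O_{\rm p}(\Pi_n)$ up to rotations. Thus the column space $\hat{\mathcal L}$ of $(\hat{\mathbf Q}\otimes\hat{\mathbf P})\hat{\mathbf W}$ satisfies
$$\delta=O_{\rm p}(\Pi_n). \tag{5}$$
Their Condition 6, which concerns $\boldsymbol\Omega$, is not needed for (5).

For the lower bound, consider the following Gaussian version of (1). The components of $\mathbf f_t\in\mathbb R^d$ are independent stationary Gaussian AR(1) series with fixed coefficients and unit variances. The factors are $\mathbf x_t=\boldsymbol\Theta\mathbf f_t$ with $\boldsymbol\Theta$ unknown. The noise entries are independent $N(0,1)$ variables, independent of the factors. Given $(\mathbf A,\mathbf B)$, let $\mathcal P_n$ be the set of parameters $(\mathbf A',\mathbf B',\boldsymbol\Theta')$ such that
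$$\sigma_d(\mathbf B'\odot\mathbf A')\ge\sigma_0,\qquad|(\mathbf B'\odot\mathbf A')\boldsymbol\Theta'-\mathbf B\odot\mathbf A|\le n^{-1/2}.$$

**Theorem 2.** *Let $d\ge2$, and let $(\mathbf U,\mathbf V)$ be a fixed identifiable pair with contact order $m$.*

*(i) If (5) holds, where $p$ and $q$ may diverge, the error of (4) is $O_{\rm p}(\Pi_n^{1/m})$.*

*(ii) In the Gaussian model with fixed $(\mathbf A,\mathbf B)$ and $p,q\ge d$, there is $c_0>0$ such that, for all large $n$,*
$$\inf_{(\breve{\mathbf A},\breve{\mathbf B})}\ \sup_{\mathcal P_n}\ \mathbb P\big[\mathscr D\{(\breve{\mathbf A},\breve{\mathbf B}),(\mathbf A',\mathbf B')\}\ge c_0n^{-1/(2m)}\big]\ge\frac38.$$
*The infimum is over all estimators based on $\mathbf Y_1,\dots,\mathbf Y_n$. The bound remains true if $\mathcal P_n$ is restricted to identifiable pairs or, alternatively, to pairs of ranks $(d_1,d_2)$.*

*(iii) In the setting of (ii), let $\hat{\mathcal L}$ be the leading $d$-dimensional eigenspace of the sample second moment matrix. Then the error of (4) is $O_{\rm p}(n^{-1/(2m)})$, uniformly over $\mathcal P_n$.*

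**Remark 1.** Over identifiable models with $d-d_1\le k$ and $d_2\le s$, the infimum of the local minimax exponents is $1/\{2m^*(k,s)\}$. If $k\le1$ or $s\le2$, identifiability of a fixed $(\mathbf U,\mathbf V)$ is enough to retain the rate in Theorem 2 of Chang et al. (2024). For every other $(k,s)$, there are identifiable models near which no estimator retains it. The lower bound is local minimax rather than pointwise. It uses the freedom of the factors to be cross-correlated, which Chang et al. (2024) allow and Han et al. (2024) restrict.

**Remark 2.** Gwoździewicz (1999) bounds the exponent of a polynomial of degree $a$ in $b$ variables at an isolated real zero by $(a-1)^b+1$. Applied to the sum of squared minors on $\mathcal L$, this gives $2m\le3^{d-1}+1$. The bound of Chen et al. (2025) covers general rank constraints and is exponential in the matrix size. Proposition 5 removes the dependence on $d$ and on the matrix size. Theorem 1 shows that the remaining dependence on $(k,s)$ is sharp at the stated precision. We do not determine the best constants $c$ and $C$.

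**Remark 3.** The square root was suggested by the conjecture of Eisenbud et al. (1993), which bounds the degree of a finite complex scheme cut out by quadrics. A proof of the conjecture in characteristic zero has been announced by OpenAI (2026). We do not use it. It concerns complex zeros, whereas Condition 1 restricts only the real ones.

# Supplementary Material

## A Proofs of Propositions 1–4 and 6

### A.1 Proof of Proposition 1

For $2\le i\le d_1$, the vector $\mathbf b_i$ is not parallel to $\mathbf b_1$, since otherwise $(\mathbf e_1+\mathbf e_i)\mathbf b_1^\top$ would violate Condition 1. Hence $|\mathbf b_i\wedge\mathbf v(\mathbf y)|$ is bounded away from zero for small $\mathbf y$.

Project $\mathbf w_i(\mathbf y)$ orthogonally onto the span of $\mathbf b_i$ and $\mathbf v(\mathbf y)$. This gives
$$\mathbf w_i(\mathbf y)=u_i\mathbf v(\mathbf y)-\theta_i\mathbf b_i+O(|f(\mathbf y)|),$$
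where $u_i$ and $\theta_i$ are analytic in $\mathbf y$ and vanish at the origin. With $u_1=\theta_1=1$, we obtain
$$\mathbf u\,\mathbf v(\mathbf y)^\top=\mathbf M(\boldsymbol\theta,\mathbf y)+O(|f(\mathbf y)|). \tag{S.1}$$
If $f(\mathbf y)=0$, then $\mathbf M(\boldsymbol\theta,\mathbf y)$ has rank one and $\theta_1=1$, so $\mathbf y=\mathbf 0$. Thus the origin is an isolated zero.

Conversely, let $\mathbf Z=\mathbf u\mathbf v^\top$ be near $\mathbf C_1$, with $u_1=1$. Let $\mathbf M(\boldsymbol\theta,\mathbf y)$ be its projection onto $\mathcal L$, at distance $\epsilon$. After rescaling $\mathbf Z$ by a factor near 1, we may assume $\theta_1=1$. The first row gives $\mathbf v=\mathbf v(\mathbf y)+O(\epsilon)$. The other rows give $\theta_i\mathbf b_i+\mathbf w_i(\mathbf y)=u_i\mathbf v(\mathbf y)+O(\epsilon)$. Therefore
$$|f(\mathbf y)|\lesssim\epsilon,\qquad|\mathbf Z-\mathbf C_1|\lesssim|\mathbf y|+\epsilon. \tag{S.2}$$
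This settles the case $k=0$.

Let $k\ge1$. The nonzero points that minimize $|f|$ on their sphere about the origin form a semialgebraic set whose closure contains the origin. The curve selection lemma (Bochnak et al., 1998) gives an analytic arc $\mathbf y(\tau)$ in this set that tends to the origin. Define $e\le N$ by $|\mathbf y(\tau)|\asymp\tau^e$ and $|f(\mathbf y(\tau))|\asymp\tau^N$.

The arc meets every small sphere, so $N/e$ is the least exponent in (i). By (S.2), inequality (2) holds with $\gamma=N/e$. If $N>e$, the matrix in (S.1) is at distance $\asymp\tau^e$ from $\mathbb R\mathbf C_1$ and $O(\tau^N)$ from $\mathcal L$. Hence $m_1=N/e$ in all cases, and (ii) follows from (S.1). $\Box$

### A.2 Proof of Proposition 2

By basis exchange, we may assume that the basis consists of one matrix $\mathbf C_\ell$ from each rank-one line of $\mathcal L_0$, together with further matrices $\mathbf M_j$. This does not increase the cost.

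*Construction.* For each $j$, choose a subspace $V_j\subset\mathbb R^s$ of dimension $s_j=\max\{3,{\rm rank}(\mathbf M_j)\}$ containing the rows of $\mathbf M_j$. Choose $c_j=s_j(s_j+1)/2$ generic vectors $\mathbf b_{j,i}\in V_j$. They span $V_j$, and no nonzero quadratic form on $V_j$ vanishes at all of them. Over all $(j,i)$, no two of these vectors are parallel, and none is parallel to the right factor of any $\mathbf C_\ell$.

Let $\mathbf p_{j,i}\in\mathbb R^{c_j-s_j}$ be the columns of a matrix whose rows form a basis of the linear relations among $\mathbf b_{j,1},\dots,\mathbf b_{j,c_j}$. Then
$$\sum_i\xi_i\mathbf p_{j,i}=\mathbf 0\iff \xi_i=\varphi(\mathbf b_{j,i})\text{ for all }i,\text{ for some linear form }\varphi\text{ on }V_j. \tag{S.3}$$
Choose $\mathbf u_{j,i}$ with $\sum_i\mathbf u_{j,i}\mathbf b_{j,i}^\top=\mathbf M_j$. For each $j$, append a block of $c_j-s_j$ rows. Let $\mathbf a_{j,i}$ equal $\mathbf u_{j,i}$ on the original rows, $\mathbf p_{j,i}$ on block $j$, and zero elsewhere.

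The loadings are the matrices $\mathbf C_\ell$ and $\mathbf a_{j,i}\mathbf b_{j,i}^\top$. By (S.3), $\sum_i\mathbf a_{j,i}\mathbf b_{j,i}^\top=\mathbf M_j$, so $\mathcal L\supset\mathcal L_0$. Clearly $d_2\le s$. Since $d_1\ge\sum_j(c_j-s_j)$, we also have $d-d_1\le k$.

*Claim.* Suppose that $\sum_i\theta_i\mathbf p_{j,i}\mathbf b_{j,i}^\top=\mathbf z\mathbf v^\top$ with $\mathbf v\in V_j\setminus\{\mathbf 0\}$. Then $\theta_i$ takes a common value at all $i$ for which $\mathbf b_{j,i}$ is not parallel to $\mathbf v$.

To see this, let $\varphi$ be a linear form on $V_j$ with $\varphi(\mathbf v)=0$. By (S.3), there is a unique linear form $T\varphi$ with $\theta_i\varphi(\mathbf b_{j,i})=(T\varphi)(\mathbf b_{j,i})$ for all $i$. Take two independent forms $\varphi,\varphi'$ vanishing at $\mathbf v$, which is possible since $s_j\ge3$. The quadratic form $\varphi\,T\varphi'-\varphi'\,T\varphi$ vanishes at every $\mathbf b_{j,i}$, and so is zero. Unique factorization gives $T\varphi=\lambda\varphi$ and $T\varphi'=\lambda\varphi'$ with the same $\lambda$. Thus $T=\lambda\,{\rm id}$, and $(\theta_i-\lambda)\varphi(\mathbf b_{j,i})=0$ for every such $\varphi$. This proves the claim.

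If the sum in the claim is zero, we may take $\mathbf v$ parallel to no $\mathbf b_{j,i}$. In that case all the $\theta_i$ are equal.

*Verification of Condition 1.* A vanishing combination of the loadings has constant coefficients within each block. It is therefore a vanishing combination of the basis of $\mathcal L_0$, and so is trivial.

Let $\mathbf Z=\mathbf a\mathbf v^\top\in\mathcal L$ have rank one. In each block, either the rows of $\mathbf Z$ vanish or $\mathbf v\in V_j$. By the claim, the coefficients are constant within each block, except possibly at the single index $(j,i)$ for which $\mathbf b_{j,i}$ is parallel to $\mathbf v$.

If there is no such index, then $\mathbf Z\in\mathcal L_0$, and $\mathbf Z$ is a multiple of some $\mathbf C_\ell$. Otherwise $\mathbf Z-\theta\mathbf a_{j,i}\mathbf b_{j,i}^\top\in\mathcal L_0$ for some $\theta$. This difference has the form $\mathbf a'\mathbf v^\top$, and $\mathbf v$ is not parallel to the right factor of any $\mathbf C_\ell$. Hence the difference is zero. $\Box$

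### A.3 Proof of Proposition 3

Put $r=s-1$ and index the columns by $0,\dots,r$. Stack symmetric $s\times s$ blocks $\mathbf Z^{(0)}$ and $\mathbf Z^{(i,j)}$, for $i\in[r]$ and $j\in[\nu-1]$, vertically. Write $\mathbf Z^{(i,0)}=\mathbf Z^{(0)}$ and $Z^{(0)}_{0,r+1}=0$. Define $\mathcal L_0$ by
$${\rm tr}\,\mathbf Z^{(i,j)}=Z^{(i,j-1)}_{i,i},\qquad Z^{(i,\nu-1)}_{i,i}=Z^{(0)}_{0,i+1}\qquad(i\in[r],\ j\in[\nu-1]).$$

In a rank-one element with right factor $\mathbf v$, symmetry makes every block a multiple of $\mathbf v\mathbf v^\top$. The trace equations give
$$\mathbf Z^{(i,j)}=\lambda\,(v_i^2/|\mathbf v|^2)^j\,\mathbf v\mathbf v^\top \tag{S.4}$$
for some $\lambda\ne0$. With $v_{r+1}=0$, the remaining equations become
$$v_i^{2\nu}=|\mathbf v|^{2\nu-2}v_0v_{i+1},\qquad i\in[r]. \tag{S.5}$$
They force $v_r=\dots=v_1=0$. Thus $\mathcal L_0$ has exactly one rank-one line.

Set $v_0=1$ and $v_1=\tau$, and solve the first $r-1$ equations in (S.5) by the implicit function theorem. Then $v_i\asymp\tau^{(2\nu)^{i-1}}$. The rank-one matrix (S.4) with $\lambda=1$ is at distance $\asymp\tau$ from the rank-one line. It violates only the last equation, so its distance from $\mathcal L_0$ is $O(\tau^{(2\nu)^r})$.

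It remains to bound the cost. There are $J=1+r(\nu-1)$ blocks, and $J+1\le s\nu$. The off-diagonal entries outside row and column 0 of $\mathbf Z^{(0)}$ are constrained only by symmetry. They give at most $Js^2/2$ basis elements of rank two. At most $(J+1)s$ further basis elements are needed, each of rank at most $s$. The cost is at most $3Js^2/2+(J+1)s^2\le3\nu s^3$, and Proposition 2 completes the proof. $\Box$

### A.4 Proof of Proposition 4

Write $s=2h+2$ and $v^\circ(z)=\prod_{j=1}^h(z-j)$. Every complex polynomial $v$ of degree at most $h$ can be written uniquely as $v=\alpha v^\circ+w$, where $\alpha\in\mathbb R$ and the coefficient of $z^h$ in $w$ is ${\rm i}\beta$ with $\beta\in\mathbb R$. Identify $v$ with the vector $\mathbf v\in\mathbb R^s$ whose coordinate 0 is $\alpha$ and whose other coordinates are the real coordinates of $w$. The polynomial
$$q_v(z)=v^\circ(z)^\nu\Big\{\alpha+{\rm i}\beta-\sum_{j=1}^{h-1}\frac{v(j+1)}{(z-j)^\nu}\Big\}$$
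is linear in $\mathbf v$ and has degree at most $\nu h$. Identify a complex polynomial $u$ of degree at most $(\nu-1)h$ with the real vector $\mathbf u$ of its coefficients.

Stack a symmetric $s\times s$ block $\mathbf Z^{(0)}$ on a block $\mathbf Z^{(1)}$ of the size of $\mathbf u\mathbf v^\top$. Define $\mathcal L_0$ by the linear equations that, for $\mathbf Z^{(0)}=\lambda\mathbf v\mathbf v^\top$ and $\mathbf Z^{(1)}=\mathbf u\mathbf v^\top$, read
$$\lambda(|w|^2-\rho\alpha\beta)=0,\qquad u(z)v(z)=\lambda\alpha\,q_v(z). \tag{S.6}$$
Here $\rho>0$ is a small constant, chosen below.

*Rank-one elements.* By symmetry of $\mathbf Z^{(0)}$, every rank-one element has the form just described, with $v\ne0$. If $\lambda=0$, then $uv=0$, so the matrix is zero. Hence $\lambda\ne0$. The first equation then excludes $\alpha=0$. Normalizing $\alpha=1$, it gives $|w|\le\rho$.

For small $\rho$, we can thus write $v(z)=(1+{\rm i}\beta)\prod_j(z-j-x_j)$ with small $x_j\in\mathbb C$. For $j<h$, the value $v(j+1)$ is $x_{j+1}$ times a nonvanishing factor. Putting $x_{h+1}=0$, we obtain
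$$q_v(j+x_j)=U_jx_j^\nu-V_jx_{j+1},\qquad j\in[h], \tag{S.7}$$
where $U_j$ and $V_j$ are analytic in $(x_1,\dots,x_h,\beta)$ and nonzero at the origin. These functions do not depend on $\rho$. Choose $\rho$ so small that they do not vanish when $|w|\le\rho$.

Since $v$ divides $q_v$, (S.7) forces $x_h=\dots=x_1=0$. The first equation in (S.6) now gives $\beta\in\{0,\rho/|v^\circ|^2\}$, and the second determines $u$. Hence $\mathcal L_0$ has exactly two rank-one lines. They are distinct and therefore independent.

*An arc of high contact.* Set $\lambda=\alpha=1$ and $x_1=\tau$. Solve the first equation in (S.6), together with $q_v(j+x_j)=0$ for $j<h$, for $(\beta,x_2,\dots,x_h)$. The implicit function theorem applies at the origin, since the linear parts of these equations are $-\rho\beta$ and $-V_j(0)x_{j+1}$. It gives $|x_j|\asymp\tau^{\nu^{j-1}}$.

Thus $q_v$ is $O(\tau^{\nu^h})$ at all roots of $v$. The roots stay separated, so Lagrange interpolation shows that the remainder of $q_v$ modulo $v$ is $O(\tau^{\nu^h})$. Take $u$ to be the quotient. The resulting rank-one matrix is within $O(\tau^{\nu^h})$ of $\mathcal L_0$. It converges to a point on the line with $\beta=0$, and its distance from that line is $\asymp\tau$ because $|v(1)|\asymp\tau$.

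*Cost.* The block $\mathbf Z^{(1)}$ has at most $\nu s^2$ entries. In the real bases $\{z^a,{\rm i}z^a\}$, the product of two basis elements is plus or minus a basis element. Hence the subspace of $\mathcal L_0$ with $\mathbf Z^{(0)}=\mathbf 0$ has a basis of matrices of rank at most two, of cost at most $3\nu s^2$.

The off-diagonal entries of $\mathbf Z^{(0)}$ outside row and column 0 do not occur in (S.6), and they cost at most $3s^2/2$. At most $2s$ further basis elements are needed, of total cost at most $2s^2$. The sum is at most $5\nu s^2$, and Proposition 2 completes the proof. $\Box$

### A.5 Proof of Proposition 6

By Proposition 1, Condition 1 and compactness, all unit rank-one matrices $\mathbf Z$ satisfy
$$\min_{\ell,\pm}|\mathbf Z\pm\mathbf C_\ell|\le K_1\,{\rm dist}(\mathbf Z,\mathcal L)^{1/m}.$$
The constant depends only on $(\mathbf U,\mathbf V)$, because replacing $\mathbf Z$ by $\mathbf P\mathbf P^\top\mathbf Z\mathbf Q\mathbf Q^\top$ moves it by at most ${\rm dist}(\mathbf Z,\mathcal L)$.

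The true pair is feasible in (4) and has objective value at most $\delta$. Each estimated loading $\hat{\mathbf C}_j$ is therefore within $2\delta$ of $\mathcal L$, and so within $K_1(2\delta)^{1/m}$ of some $\pm\mathbf C_\ell$. Feasibility gives $|\hat{\mathbf C}_i\pm\hat{\mathbf C}_j|\ge\sqrt2\sigma_0$ for $i\ne j$. Hence the matching is a permutation when $\delta$ is small. For larger $\delta$, the assertion follows by enlarging $K_0$. $\Box$

## B Proof of Proposition 5

We need two lemmas, which are proved in Section D. In Lemma B1, rows and columns are indexed from 0.

**Lemma B1.** *Let $\mathcal N\subset\mathbb R^{(r'+1)\times(r+1)}$ be a subspace of dimension at most $D$ such that $\{\mathbf u:\mathbf u\mathbf e_0^\top\in\mathcal N\}=\mathbb R\mathbf e_0$. Let $\mathbf u(\tau)$ and $\mathbf v(\tau)$ be analytic, with ${\rm dist}(\mathbf u\mathbf v^\top,\mathcal N)=O(\tau^N)$ for some $N>0$. Assume that $v_0=1$ and that ${\rm ord}\,v_j$ is strictly increasing in $j$, with any identically zero coordinates placed last. Let $K\ge1$ be an integer.*

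*Then there is a set $J\subset[r']$ and, for each $i\in J$, an index $j_i$ with $v_{j_i}\not\equiv0$ and a matrix $\mathbf H_i$ supported in columns $0,\dots,a_i$, where $a_i\le K$, such that:*

*(a) $r'-|J|\le D/(K+1)$, and $J=[r']$ if $K\ge r$;*

*(b) $\#\{i\in J:a_i\ge a\}\le D/a$ for every integer $a\ge1$;*

*(c) $\mathbf u^\top\mathbf H_i\mathbf v/v_{j_i}=O(\tau^{N/2})$, and $\mathbf H_i\mathbf v/v_{j_i}$ converges to a vector whose first nonzero entry is a 1 in position $i$.*

**Lemma B2.** *Let $F\ge0$ be a polynomial of degree at most 6 on $\mathbb R^L$ with an isolated zero at the origin. Give $x_i$ a rational weight $\omega_i\in(0,1]$. Let $g=(g_l)$ be a finite family of real polynomials, where $g_l$ has weighted degree at most a rational number $\delta_l\in[1,2]$. Put*
$$\Gamma=8\prod_i\frac{7-\omega_i}{\omega_i}\prod_l\frac{\delta_l}{7-\delta_l}.$$
*Then $|\mathbf x|^\Gamma\lesssim F(\mathbf x)$ for all $\mathbf x$ near the origin at which $g(\mathbf x)=0$ and the gradients $\nabla g_l(\mathbf x)$ are linearly independent.*

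It suffices to bound $m_1$, and we may assume $m_1>2$. Take the arcs of Proposition 1(ii), so that $N>2e$. Put $D=4k$.

*Step 1: selecting $O(k)$ rows.* Consider the following subspaces of $\mathbb R^{d-d_1}$:
$$S_i=\{\mathbf y:\mathbf w_i(\mathbf y)\in\mathbb R\mathbf b_i\}\ \ (i\ge2),\qquad S_i'=\{\mathbf y:\mathbf w_i(\mathbf y)\in{\rm span}(\mathbf b_1,\mathbf b_i)\}\ \ (i\ge1).$$
If $\mathbf y\in\bigcap_iS_i$, some $\mathbf M(\boldsymbol\theta,\mathbf y)$ with $\theta_1=1$ is supported in row 1. If $\mathbf y\in\bigcap_iS_i'$, some such matrix has all its rows in $\mathbb R\mathbf b_1$. By Condition 1, both intersections are $\{\mathbf 0\}$.

Each intersection is already $\{\mathbf 0\}$ over at most $k$ indices. Let $I$ consist of these indices and the index 1. Let $\mathcal N$ be the restriction of $\mathcal L$ to the rows in $I$. Then $\dim\mathcal N\le|I|+k\le3k+1\le D$.

By the choice of $I$, an element of $\mathcal N$ that is supported in row 1, or that has all rows in $\mathbb R\mathbf b_1$, has $\mathbf y=\mathbf 0$ and is a multiple of $\mathbf e_1\mathbf b_1^\top$. In particular, $\mathbf y$ is a linear function of the restricted matrix. Extend this function to a linear map $\Upsilon$ on all $|I|\times d_2$ matrices.

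Rename row 1 as row 0, and choose column coordinates in which $\mathbf b_1=\mathbf e_0$. Write $\mathbf u=(1,u_1,\dots,u_{r'})^\top$ and $\mathbf v=(1,v_1,\dots,v_r)^\top$, where $r'=|I|-1$. Let $\mathbf x$ collect the nonconstant coordinates of $\mathbf u$ and $\mathbf v$. Define the map $\Phi$, of degree at most three, by
$$\Phi(\mathbf x)=\Big({\rm proj}_{\mathcal N^\perp}(\mathbf u\mathbf v^\top),\ \big[\mathbf b_i\wedge\mathbf v\wedge\mathbf w_i\{\Upsilon(\mathbf u\mathbf v^\top)\}\big]_{2\le i\le d_1}\Big).$$

Suppose that $\Phi(\mathbf x)=0$ with $\mathbf x$ small. Then $\mathbf u\mathbf v^\top$ is the restriction of some $\mathbf M(\boldsymbol\theta,\mathbf y)$, where $\mathbf y$ is small, $\theta_1$ is near 1, and $\mathbf v=\theta_1\mathbf b_1+\mathbf w_1(\mathbf y)$. The second part of $\Phi$ equals $\theta_1^2f(\mathbf y/\theta_1)$. Hence $\mathbf y=\mathbf 0$, so $\mathbf v=\mathbf e_0$, and then $\mathbf u=\mathbf e_0$. Thus $F=|\Phi|^2$ has an isolated zero at the origin.

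Restrict the arc of Proposition 1(ii) to the rows in $I$, and divide it by coordinate 0 of $\mathbf v(\mathbf y(\tau))$. This gives an analytic arc $\mathbf x(\tau)$ with
$$|\mathbf x(\tau)|\asymp\tau^e,\qquad\Phi(\mathbf x(\tau))=O(\tau^N).$$
The lower bound on $|\mathbf x(\tau)|$ follows from $|\mathbf y|\lesssim|\Upsilon(\mathbf u\mathbf v^\top)|+\tau^N\lesssim|\mathbf x|+\tau^N$.

Finally, apply Gaussian elimination to the Taylor coefficients of $(u_1,\dots,u_{r'})$ and of $(v_1,\dots,v_r)$. These constant linear changes make the orders strictly increasing on each side, with any zero coordinates last. Lemma B1 now applies both to $\mathcal N$ and to its transpose.

*Step 2: choosing equations and weights.* We use a separate scheme for each of the two bounds.

- **Scheme 1.** Let $K=\lfloor\sqrt D\rfloor$. Apply Lemma B1 to $\mathcal N$ and to its transpose, and discard the equations with index $i\le K$. Give $u_j$ and $v_j$ the weight $j^2/D$ for $1\le j\le K$.
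- **Scheme 2**, for $r\le\sqrt D$. Let $K=r$. Apply Lemma B1 to $\mathcal N$ only, and keep all the equations. Give $v_j$ the weight $j^2/D$ for $j\in[r]$.

All other variables have weight 1. Call $u_i$ *solved* if its equation $\mathbf u^\top\mathbf H_i\mathbf v=0$ is kept, and likewise for the $v_i$. Every solved variable has weight 1. An equation for a solved $u_i$ involves no solved $v_j$, and conversely.

By Lemma B1(c), the normalized equations are affine in the solved variables, with coefficient matrices converging to unitriangular matrices. Their residuals along the arc are $O(\tau^{N/2})$. We can therefore satisfy them exactly by changing the solved variables by $O(\tau^{N/2})$.

For small $\tau>0$, the resulting point $\mathbf x'(\tau)$ is a common zero of the kept equations at which their gradients are independent. Moreover, $|\mathbf x'(\tau)|\asymp\tau^e$ and $F(\mathbf x'(\tau))=O(\tau^N)$. Lemma B2 gives
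$$m_1=N/e\le\Gamma.$$

*Step 3: bounding $\Gamma$.* The equation with index $i$ has weighted degree at most $1+\eta_i$, where $\eta_i=a_i^2/D\le1$. Together with its solved variable, it contributes to $\Gamma$ the factor
$$\frac{6(1+\eta_i)}{6-\eta_i}\le\exp(1.2\,\eta_i).$$
On each side, Lemma B1(b) yields
$$\sum_i\eta_i=\frac1D\sum_{a=1}^K(2a-1)\,\#\{i:a_i\ge a\}\le2K.$$
On each side, the variables of weight $j^2/D$ contribute at most
$$\prod_{j=1}^K\frac{7D}{j^2}\le\Big(\frac{7\,{\rm e}^2D}{K^2}\Big)^K,$$
where ${\rm e}=\exp(1)$. The right-hand side is increasing in $K$ for $K\le\sqrt D$.

In Scheme 2 there are no other variables. Hence $\Gamma\le8(7\,{\rm e}^{4.4}D/r^2)^r\le8(2400k/r^2)^r$.

In Scheme 1, each side has at most $D/(K+1)\le\sqrt D$ other variables, and each contributes a factor 6. Hence $\Gamma\le8(42\,{\rm e}^{4.4})^{2\sqrt D}\le8\exp(34\sqrt k)$. $\Box$

## C Proofs of Theorems 1 and 2

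### C.1 Proof of Theorem 1

(i) If $d_2\le2$, the map $f$ in (3) vanishes identically. Proposition 1 then forces $d=d_1$ and $m=1$.

In general, $f$ has no constant term and no term $y_j^2$, since $\mathbf b_{d_1+j}\wedge\mathbf b_{d_1+j}=0$. If $d-d_1=1$, then $f$ is linear with an isolated zero, so $m_1=1$.

If $d-d_1=2$, the components of $f$ lie in the span of $y_1$, $y_2$ and $y_1y_2$. If their linear parts have rank two, then $m_1=1$. Otherwise, since the zero is isolated, their span must be that of $y_1y_2$ and $\alpha y_1+\beta y_2$ with $\alpha\beta\ne0$. This gives $|\mathbf y|^2\lesssim|f(\mathbf y)|$, so $m_1\le2$. Example 1 attains this value.

(ii) If $k\ge3s^3$, apply Proposition 3 with $\nu=\lfloor k/(3s^3)\rfloor$, for which $2\nu\ge k/(3s^3)$. If $k<3s^3$, the lower bound is trivial. Thus the lower bound holds for all $k$ and all $s\ge3$. The upper bound follows from (i) and Proposition 5, because $(2400k/r^2)^r$ is increasing for $1\le r\le2\sqrt k$.

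(iii) The upper bound follows from (ii) if $s\le\sqrt k$, and from the first bound of Proposition 5 otherwise.

For the lower bound, first let $R\ge16$. Let $s'$ be the largest even integer not exceeding $R/4$, so that $s'\ge\max(4,R/8)$. Since $k\ge R^2$,
$$\nu=\Big\lfloor\frac k{5s'^2}\Big\rfloor\ge\Big\lfloor\frac{16k}{5R^2}\Big\rfloor\ge1+\frac k{R^2}\ge2.$$
Proposition 4 gives
$$\log m^*(k,s)\ge\Big(\frac{s'}2-1\Big)\log\nu\ge\frac R{32}\log\Big(1+\frac k{R^2}\Big).$$
If $R<16$, then $R\log(1+k/R^2)\le16\log(1+k)$. The assertion then follows from $m^*(k,s)\ge m^*(k,3)\ge\max\{2,(k/81)^2\}$. $\Box$

### C.2 Proof of Theorem 2

Part (i) follows from Proposition 6.

For (ii), relabel so that $m=m_1$. There are unit rank-one matrices $\mathbf Z(\tau)$, whose left and right factors lie in the column spaces of $\mathbf A$ and $\mathbf B$, such that
$$|\mathbf Z(\tau)-\mathbf C_1|\asymp\tau,\qquad{\rm dist}(\mathbf Z(\tau),\mathcal L)=O(\tau^m).$$
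For $m>1$, this follows by normalizing and reparametrizing the arc in Proposition 1(ii). For $m=1$, any smooth arc of such matrices through $\mathbf C_1$ with nonzero derivative will do.

Replace $\mathbf C_1$ by $\mathbf Z(\tau)$ to obtain $(\mathbf A',\mathbf B')$. For small $\tau$, this pair has ranks $(d_1,d_2)$, satisfies $\sigma_d(\mathbf B'\odot\mathbf A')>\sigma_0$, and is at distance $\asymp\tau$ from $(\mathbf A,\mathbf B)$. Moreover,
$$\mathbf B'\odot\mathbf A'=(\mathbf B\odot\mathbf A)\mathbf G+O(\tau^m),\qquad\mathbf G=\mathbf I_d+O(\tau).$$
If an identifiable alternative is wanted instead, perturb $\mathbf A'$ and $\mathbf B'$ by $O(\tau^{m+1})$ so that both have full column rank. This is possible since $p,q\ge d$, and it preserves all the properties above except the ranks.

Take $\boldsymbol\Theta'=\mathbf G^{-1}$ and $\tau=c_1n^{-1/(2m)}$. For small $c_1$,
$$\Delta:=|(\mathbf B'\odot\mathbf A')\boldsymbol\Theta'-\mathbf B\odot\mathbf A|\le\tfrac12n^{-1/2}.$$
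Both $(\mathbf A,\mathbf B,\mathbf I_d)$ and $(\mathbf A',\mathbf B',\boldsymbol\Theta')$ then belong to $\mathcal P_n$. The Kullback–Leibler divergence between the two joint laws of $(\mathbf f_t,\mathbf Y_t)_{t\in[n]}$ is $n\Delta^2/2\le1/8$. By Pinsker's inequality, the laws of the data differ by at most $1/4$ in total variation. Le Cam's two-point inequality gives (ii).

For (iii), write $\mathbf H=\mathbf B\odot\mathbf A$. The series are Gaussian with summable autocovariances. Hence, uniformly over $\mathcal P_n$,
$$\frac1n\sum_{t=1}^n{\rm vec}(\mathbf Y_t){\rm vec}(\mathbf Y_t)^\top=\mathbf I_{pq}+\mathbf H\mathbf H^\top+O_{\rm p}(n^{-1/2}).$$
The Davis–Kahan theorem gives $\delta=O_{\rm p}(n^{-1/2})$. By Proposition 6, the estimator is within $O_{\rm p}(n^{-1/(2m)})$ of $(\mathbf A,\mathbf B)$.

The true pair $(\mathbf A',\mathbf B')$ solves (4) when $\hat{\mathcal L}$ is its own loading space, and that space is within $O(n^{-1/2})$ of $\mathcal L$. By Proposition 6 again, the true pair is within $O(n^{-1/(2m)})$ of $(\mathbf A,\mathbf B)$. The triangle inequality completes the proof. $\Box$

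## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma B1

Let $a^*$ be the largest $j\le\min(K,r)$ with ${\rm ord}\,v_j<N/2$. For $0\le a\le a^*$, let $\mathcal H_a$ be the space of matrices in $\mathcal N^\perp$ that are supported in columns $0,\dots,a$. It has codimension at most $D$ among all matrices supported in those columns.

Read a matrix column by column, each from top to bottom. Call the position of its first nonzero entry its *pivot*. The number of distinct pivots of elements of $\mathcal H_a$ is $\dim\mathcal H_a$. Hence at most $D$ positions in columns $0,\dots,a$ are not pivots, and
$$\text{at most }D/(a+1)\text{ rows contain no pivot of }\mathcal H_a. \tag{S.8}$$

For each row $i\ge1$ containing a pivot of $\mathcal H_{a^*}$, let $a_i$ be the least $a$ for which it contains a pivot of $\mathcal H_a$. Choose $\mathbf H_i\in\mathcal H_{a_i}$ with pivot $(i,j_i)$ and entry 1 there. Since $\mathbf H_i\perp\mathcal N$, we have $\mathbf u^\top\mathbf H_i\mathbf v=O(\tau^N)$. Also ${\rm ord}\,v_{j_i}<N/2$, and $v_j/v_{j_i}\to0$ for $j>j_i$. This proves (c) for these rows.

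If $a^*=K<r$, let $J$ be the set of these rows. Then (a) and (b) follow from (S.8).

Otherwise $v_j=O(\tau^{N/2})$ for every $j>a^*$. By the assumption on $\mathcal N$ and duality, the zeroth columns of the matrices in $\mathcal N^\perp$ fill the hyperplane $\mathbf e_0^\perp$. For each remaining row $i\ge1$, choose a matrix in $\mathcal N^\perp$ whose zeroth column is $\mathbf e_i$, and set its columns beyond $a^*$ to zero. Call the result $\mathbf H_i$, and put $a_i=a^*$ and $j_i=0$. Then (c) holds, and we take $J=[r']$. Assertion (b) follows from (S.8) for $a\le a^*$, and is trivial for $a>a^*$. $\Box$

### D.2 Proof of Lemma B2

The proof counts critical points of a linear function, in the spirit of the polar curve method of Gwoździewicz (1999).

Add a variable $x_0$ of weight 3. Put $\mathbf z=(x_0,\mathbf x)$, $G_0=F+x_0^2$, $G=(G_0,g)$ and $\delta_0=6$. Introduce a multiplier $\mu_l$ of weight $7-\delta_l$ for each component of $G$. Consider the polynomial maps
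$$\Lambda(\mathbf z,\boldsymbol\mu)=\Big(G(\mathbf z),\ \sum_l\mu_l\nabla G_l(\mathbf z)\Big),\qquad\psi(\mathbf z,\boldsymbol\mu)=\mathbf z^\top\sum_l\mu_l\nabla G_l(\mathbf z).$$
The source and target of $\Lambda$ have the same dimension. The component $G_l$ has weighted degree at most $\delta_l$. The component corresponding to a variable of weight $\omega$ has weighted degree at most $7-\omega$. The product of these degree bounds, divided by the product of all the weights, is $\Gamma$. The factor $8=6\cdot4/3$ comes from $G_0$ and $x_0$.

*Step 1: an algebraic relation.* We claim that there is a nonzero polynomial $P$, of degree at most $\Gamma$ in its last argument, such that
$$P(\Lambda,\psi)\equiv0. \tag{S.9}$$
If the components of $\Lambda$ are algebraically dependent, take a relation among them.

Otherwise $\mathbb C(\mathbf z,\boldsymbol\mu)$ is a finite extension of $\mathbb C(\Lambda)$, whose degree is the size of a generic complex fibre. Multiply all weights and degree bounds by a common denominator. Replace each variable by a new variable raised to the corresponding integer weight. This multiplies the size of a generic fibre by the product of the integer weights, and turns weighted degrees into ordinary degrees. Bézout's theorem then shows that the extension has degree at most $\Gamma$. The minimal polynomial of $\psi$, with denominators cleared, gives (S.9).

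Write the arguments of $P$ as $(\epsilon,\boldsymbol\eta,\boldsymbol\lambda,\psi)$, corresponding to $G_0$, $g$, the gradient components and $\psi$. Fix a real $\boldsymbol\lambda$ with $P(\cdot,\cdot,\boldsymbol\lambda,\cdot)\not\equiv0$; such vectors are dense. Then fix a real $\boldsymbol\eta_0$ with $P(\cdot,\boldsymbol\eta_0,\boldsymbol\lambda,\cdot)\not\equiv0$. For some integer $b\ge0$,
$$P(\epsilon,\zeta\boldsymbol\eta_0,\boldsymbol\lambda,\psi)=\zeta^b\{P_0(\epsilon,\psi)+\zeta P_1(\epsilon,\psi,\zeta)\},\qquad P_0\not\equiv0. \tag{S.10}$$

*Step 2: maximizing over fibres.* Choose a closed ball $\mathcal B$ about the origin in which $G_0$ vanishes only at the origin. Let $\epsilon_0>0$ be the minimum of $G_0$ on its boundary.

Let $\mathbf x\ne\mathbf 0$ be a small point as in the lemma. Put $\mathbf z^*=(F(\mathbf x)^{1/2},\mathbf x)$ and $\epsilon=2F(\mathbf x)<\epsilon_0$. Since the first coordinate of $\mathbf z^*$ is nonzero, $G$ is a submersion at $\mathbf z^*$. It therefore has a continuous local right inverse $\mathbf c\mapsto\mathbf z(\mathbf c)\in\mathcal B$ near $(\epsilon,\mathbf 0)$, with $\mathbf z(\epsilon,\mathbf 0)=\mathbf z^*$.

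Let $\mathbf c$ be a regular value of $G$ near $(\epsilon,\mathbf 0)$. The set $G^{-1}(\mathbf c)\cap\mathcal B$ is a nonempty compact manifold that avoids the boundary of $\mathcal B$. A maximizer $\mathbf z'$ of $\boldsymbol\lambda^\top\mathbf z$ on this set satisfies the Lagrange equations. By (S.9),
$$G(\mathbf z')=\mathbf c,\qquad\boldsymbol\lambda^\top\mathbf z'\ge\boldsymbol\lambda^\top\mathbf z(\mathbf c),\qquad P(\mathbf c,\boldsymbol\lambda,\boldsymbol\lambda^\top\mathbf z')=0.$$
Regular values are dense by Sard's theorem. By compactness, a point $\mathbf z'\in\mathcal B$ with these three properties exists for every $\mathbf c$ near $(\epsilon,\mathbf 0)$.

Take $\mathbf c=(\epsilon,\zeta\boldsymbol\eta_0)$, divide (S.10) by $\zeta^b$, and let $\zeta\to0$ along a subsequence. We obtain $\mathbf z'\in\mathcal B$ such that, with $\psi'=\boldsymbol\lambda^\top\mathbf z'$,
$$G_0(\mathbf z')=\epsilon,\qquad\psi'\ge\boldsymbol\lambda^\top\mathbf z^*,\qquad P_0(\epsilon,\psi')=0.$$

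*Step 3: conclusion.* As $\epsilon\to0$, the equality $G_0(\mathbf z')=\epsilon$ forces $\mathbf z'\to\mathbf 0$, and hence $\psi'\to0$. Divide $P_0$ by the highest power of $\epsilon$ that divides it. The equation $P_0(\epsilon,\psi')=0$ then gives $Q(\psi')=O(\epsilon)$, where $Q$ is a fixed nonzero polynomial of degree at most $\Gamma$. Since $|Q(\psi')|\gtrsim|\psi'|^\Gamma$ near zero,
$$\boldsymbol\lambda^\top\mathbf z^*\le|\psi'|\lesssim\epsilon^{1/\Gamma}.$$
Apply this to finitely many admissible vectors $\boldsymbol\lambda$ whose convex hull contains a neighbourhood of the origin. It follows that $|\mathbf x|\le|\mathbf z^*|\lesssim F(\mathbf x)^{1/\Gamma}$. $\Box$
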